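# Resampling-based false discovery proportion bounds beyond the oracle quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling methods for False Discovery eXceedance (FDX) control compare the number of rejections with an upper quantile of the number of resampled rejections. Under strong dependence this quantile is large, even for an oracle that resamples only the true hypotheses. This paper shows that one can go far below it, and determines how far. We supplement the usual permutation test with the requirement that the histogram of the true hypotheses resembles some of its resampled versions. The resulting bounds on the False Discovery Proportion (FDP) hold simultaneously for all sets and in finite samples, under the invariance assumption of maxT alone.

For a class of latent variable models that includes Gaussian factor models with bounded, nondegenerate loadings, we derive an explicit limiting bound as the number $m$ of hypotheses and the resolution of the method grow. Under continuity conditions, and for all but countably many levels $\alpha$, this bound is optimal up to $o(m)$ among all methods that are valid under the same assumption and can match the oracle quantile at one prespecified threshold. For equicorrelated Gaussian data with increasingly rare signals, and outside an event of probability $\alpha$, the method approaches the power of an analyst who sees the realized FDP. This power can be arbitrarily close to 1 while that of the oracle quantile is arbitrarily close to 0. All power results are asymptotic.

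*Keywords:* Closed testing; Empirical null; Factor model; False discovery exceedance; Permutation; Simultaneous inference

## 1 Introduction

The FDP of a set of rejected hypotheses is the fraction of them that are true. An FDX method keeps the FDP below a given $\gamma$ with confidence $1-\alpha$. Simultaneous methods bound the FDPs of many sets at once.

When the dependence between the test statistics is unknown, such guarantees can be obtained by resampling, following the maxT method of Westfall and Young (1993). Korn et al. (2004) and Romano and Wolf (2007) proposed resampling-based FDX methods, which were analysed by Delattre and Roquain (2015). Confidence bounds for the FDP are given by Hemerik and Goeman (2018a), Hemerik et al. (2019) and Blanchard et al. (2020). Hemerik (2025) obtained FDX control at all thresholds above a data-dependent one, with power close to that of Romano-Wolf. His finite-sample guarantee needs invariance conditional on the statistics of the false hypotheses.

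### 1.1 Open challenges

These methods share one principle: the number of false discoveries is bounded by an upper quantile of its resampling distribution. Their sequential versions try to remove the false hypotheses from that distribution. The ideal that they approach is therefore the *oracle quantile*, which is computed from the true hypotheses only.

Under strong dependence this ideal is poor. Suppose a latent factor shifts all statistics together. The quantile then protects against a large shift in every dataset, even when the histogram of the observed statistics suggests that no large shift occurred.

Efron (2007) and Pawitan et al. (2006) used this observation to estimate the FDP from the observed histogram and its permuted versions. Fan et al. (2012) estimate the realized factors under sparsity. Zheng et al. (2026) obtain asymptotic FDP control from at least three suitably independent replicates. These results do not give finite-sample confidence bounds under unknown dependence. Roquain and Verzelen (2022) give a confidence region for the null distribution, assuming independent statistics and a bound on the number of signals.

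The difficulty is that, without such assumptions, the bulk of the histogram need not consist of true hypotheses. Two questions thus arise. Can the observed histogram be used at all, if we assume no more than maxT does? If so, what is the best bound that it allows?

### 1.2 Contributions of this paper

We answer the first question in general and the second for latent variable models.

The proposed method takes a matrix of resampled statistics as input. It gives simultaneous FDP bounds in finite samples, whatever the number of false hypotheses and however they depend on the true ones (Theorem 3.1).

The main results concern its power. In the latent variable models of Section 4, its bound is asymptotically no larger than the answer to the following question. *How many false discoveries can there be, if the true hypotheses form a thinned copy of a non-extreme resample, and this copy must fit under the observed histogram?* This is Theorem 4.1. The method does not need to know the model.

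Theorem 4.2 gives the matching lower bound, under continuity conditions and for all but countably many $\alpha$. It covers every method that is valid under the maxT assumption and matches the oracle quantile at one prespecified threshold when the signals are favourable enough. Such a method may know the model and use unlimited computation.

For equicorrelated Gaussian data the optimum has a closed form (Theorem 5.1). In one example, the limiting FDX power is 0.81, against 0.28 for the oracle quantile.

Several ingredients are known. Inverting tests over all candidate sets of true hypotheses is the closed testing construction of Genovese and Wasserman (2006) and Goeman and Solari (2011). Our first test is that of Hemerik and Goeman (2018a). Our second uses a nearest-neighbour score, as in conformal prediction (Vovk et al., 2005). The largest multiple of one distribution that fits under another is familiar from mixture problems (Genovese and Wasserman, 2004; Blanchard et al., 2010). Partitioning columns by a few random rows is a device from regularity lemmas (Ishigami, 2006). Like Roquain and Verzelen (2022), we derive our lower bound from indistinguishable mixtures.

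Section 2 fixes the setting and Section 3 defines the method. Section 4 contains the two main theorems, and Section 5 treats equicorrelation. Section 6 discusses limitations. The proofs are in the Appendix.

## 2 Setting and notation

We have data $X$ and hypotheses $\mathcal H_1,\dots,\mathcal H_m$, with test statistics $T_1(X),\dots,T_m(X)$. Let $\mathcal N$ be the set of indices of the true hypotheses, and fix $\alpha\in(0,1)$.

### 2.1 Invariance assumption

The input is a matrix $(T_{gj})$ with $m$ columns. Row 1 contains the observed statistics. Every other row contains the statistics of a resampled dataset.

**Assumption 2.1.** The rows of the submatrix $(T_{gj})_{j\in\mathcal N}$ are exchangeable.

This holds under the usual invariance assumption of maxT (Hemerik, 2025, Assumption 2.1), if the transformations $g_2,g_3,\dots$ are drawn independently and uniformly from a finite group. Indeed, on $\mathcal N$ we may replace $X$ by $g_1X$ with $g_1$ uniform, and $g_1,g_2g_1,g_3g_1,\dots$ are then independent and uniform (Hemerik and Goeman, 2018b). Nothing is assumed about the columns outside $\mathcal N$.

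### 2.2 Rejection sets and FDP

For $S\subseteq\{1,\dots,m\}$ and $t\in\mathbb R$, let
$$V_g^S(t)=|\{j\in S:T_{gj}>t\}|.$$
We write $R_g(t)$ when $S$ contains all indices. The rejection set is $\mathcal R(t)=\{j:T_{1j}>t\}$, of size $R(t)=R_1(t)$. It contains $V(t)=V_1^{\mathcal N}(t)$ false discoveries, and $FDP(t)=V(t)/(R(t)\vee1)$. The oracle quantile at $t$ is the $(1-\alpha)$-quantile of $V_g^{\mathcal N}(t)$ over the rows $g$.

## 3 The procedure

### 3.1 Full method

Choose a reference threshold $t_0$ and a finite grid $\mathbb T\ni t_0$. The grid divides $[-\infty,\infty]$ into $|\mathbb T|+1$ *bins*, closed on the right. A *grid interval* is a union of adjacent bins.

Let the matrix have $d+k$ rows, and call the last $k\geq0$ of them *pilot rows*. Two columns are in the same *cell* if their entries fall in the same bin in every pilot row. The cells group hypotheses that react similarly to resampling. From now on, $g$ and $h$ range over the first $d$ rows.

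For a candidate set $S$ of true hypotheses, define the distance between two rows as
$$D^S(g,h)=\max_{\text{cells }c}\ \max_{u\in\mathbb T}\big|V_g^{S\cap c}(u)-V_h^{S\cap c}(u)\big|.$$
Fix an integer $1\le\ell<d$. The *isolation* $I_g^S$ of row $g$ is the $\ell$-th smallest of the distances $D^S(g,h)$, $h\ne g$.

Fix a small $\beta\in(0,\alpha)$. We call $S$ *plausible* if
$$|\{g:V_g^S(t_0)\ge V_1^S(t_0)\}|>(\alpha-\beta)d\tag{1}$$
and
$$|\{g:I_g^S\ge I_1^S\}|>\beta d.\tag{2}$$
The empty set is always plausible. For $\mathcal A\subseteq\{1,\dots,m\}$, define
$$B(\mathcal A)=\max\{|S\cap\mathcal A|:S\text{ is plausible}\},\qquad B(t)=B(\mathcal R(t)).$$

Condition (1) alone gives a quantile-type bound. Its worst case is a set containing all non-rejected hypotheses together with many rejected ones. The observed histogram of such a set combines an ordinary bulk with an extreme tail. If no resample looks like that, then (2) excludes the set.

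**Theorem 3.1.** *Under Assumption 2.1,*
$$\mathbb P\{\forall\mathcal A:|\mathcal N\cap\mathcal A|\le B(\mathcal A)\}\ge1-\alpha.$$

**Remark 3.1.** With probability at least $1-\alpha$, we have $FDP(t)\le\gamma$ simultaneously for all $\gamma$ and $t$ with $B(t)\le\gamma R(t)$. For a given $\gamma$, we use the smallest such $t$ as the FDX threshold. The smallest $q$ such that the inequality holds for all $t\ge q$ gives multi-resolution control in the sense of Hemerik (2025), without conditional invariance.

### 3.2 A fast, conservative version

The bound $B$ is a maximum over $2^m$ sets. Without pilot rows, it has an upper bound that can be computed in polynomial time.

Take $k=0$ and $\ell\le\min(\beta,\alpha-\beta)d$. Let $E$ be the matrix with entries $\mathbf 1\{T_{gj}>u\}-R_g(u)/m$. Its rows are indexed by the pairs $(g,u)$ with $g\ge2$ and $u\in\mathbb T$, and its columns by $j$. Write $\|E\|$ for its spectral norm.

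Let $D_g$ be the $2\ell$-th smallest of the distances $D^{\{1,\dots,m\}}(g,h)$, $h\neq g$. Define

- $D$ as the $(\lfloor\beta d-\ell\rfloor+1)$-th largest of the $D_g$;
- $\hat Q$ as the $(\lfloor(\alpha-\beta)d-\ell\rfloor+1)$-th largest of the $R_g(t_0)$;
- $\eta=\|E\|\sqrt{m/(4\ell)}$ and $\Delta=D+3\eta$.

Let $R_g(A)$ be the number of entries of row $g$ in $A$. For $g\ge2$, let $\hat\pi_g$ be the largest $s\in[0,1]$ such that
$$sR_g(A)\le R_1(A)+2\Delta\ \text{ for all grid intervals }A,\qquad sR_g(t_0)\le s\hat Q+2\Delta.\tag{3}$$

**Proposition 3.2.** *For $t\in\mathbb T$,*
$$B(t)\le B^{\rm fast}(t):=\Delta+\max_{g\ge2}\hat\pi_gR_g(t).$$

Thus every resample is scaled by its own estimate $\hat\pi_g$ of the proportion of true hypotheses. A resample with many rejections matters little if only a small multiple of its histogram fits under the observed one. For $t\notin\mathbb T$ we round $t$ down to the grid, and below the grid we use the bound $m$.

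## 4 Asymptotic bound and optimality

### 4.1 Latent variable models

We describe dependence by giving every hypothesis a type $x$ and every resample a latent value $w$, as in the representation of exchangeable arrays (Aldous, 1981).

The types lie in a standard Borel probability space $(\mathcal X,\xi)$. The latent values lie in a compact metric space $\mathcal W$ and have a law $\nu$ with full support. A resampled statistic has law $K(x,w,\cdot)$ and an observed statistic has law $F(x,\cdot)$. Both are probability kernels on $[-\infty,\infty]$. We require the following.

1. For every real $u$, we have $K(x,w,\{u\})=0$, and $w\mapsto K(\cdot,w,(u,\infty])$ is continuous in $L^1(\xi)$.
2. Different types $x$ give different joint laws $\nu(dw)K(x,w,du)$.

The kernel $F$ is arbitrary. It contains both the signals and the realized latent value of the observed data.

The *exact matrix* $\mathbf M(F)$ is generated as follows. Draw $x_1,\dots,x_m$ from $\xi$ and $w_2,w_3,\dots$ from $\nu$, all independently. Given these, the entries are independent, with $T_{1j}\sim F(x_j,\cdot)$ and $T_{gj}\sim K(x_j,w_g,\cdot)$ for all other rows.

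For the upper bound, the data only need to resemble this matrix. The *pattern* of a column is the vector of bins in which its entries fall.

**Assumption 4.1.** For every fixed grid and number of rows, the empirical distribution of the $m$ patterns converges in distribution, as $m\to\infty$, to the same limit as for $\mathbf M(F)$.

**Example 4.1 (Gaussian factor models).** For $1\le i\le n$, let
$$X_{ij}=\mu_j/\sqrt n+\lambda_j^\top Z_i+\sigma_j\varepsilon_{ij},$$
where the $Z_i\in\mathbb R^r$ and $\varepsilon_{ij}$ are independent and standard normal. The types $(\lambda_j,\sigma_j)$ are drawn from $\xi$ and the effects $\mu_j$ from a law $G$, independently. Suppose that $\sigma>0$, that $|\lambda|/\sigma$ is bounded, and that $\lambda$ lies in any given proper subspace with probability 0.

Take $T_j=n^{-1/2}\sum_iX_{ij}$, resample by flipping the signs of observations, and let $n\to\infty$ with $m$. Conditional on $W=n^{-1/2}\sum_iZ_i$, Assumption 4.1 holds. Here $K(x,w,\cdot)=N(\lambda^\top w,\sigma^2)$, and $F(x,\cdot)$ is the law of $\mu+\lambda^\top W+\sigma\varepsilon$. See Section A.5.

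### 4.2 The limiting bound

A candidate set of true hypotheses is summarized by a measurable function $s:\mathcal X\to[0,1]$, the fraction of each type that it contains. Define
$$v_s(w,t)=\int s(x)K(x,w,(t,\infty])\,\xi(dx),\qquad Q(s)=\max\big\{v:\nu\{w:v_s(w,t_0)\ge v\}\ge\alpha\big\}.$$
Thus $Q(s)$ is the population oracle quantile at $t_0$, per hypothesis. Call $(s,w)$ *feasible* if
$$s(x)K(x,w,\cdot)\le F(x,\cdot)\quad\text{as measures, for almost all }x,\tag{4}$$
$$v_s(w,t_0)\le Q(s).\tag{5}$$
Let
$$U(t)=\sup\{v_s(w,t):(s,w)\text{ is feasible}\}.$$

At *resolution* $k$, we run the method with $k$ pilot rows and the grid $\mathbb T_k=\{t_0+i2^{-k}:i\in\mathbb Z,\ |i|\le k2^k\}$. Let $p_k=|\mathbb T_k|(|\mathbb T_k|+1)^k$ be the number of pairs of a cell and a grid point, and put $\delta_k=1/(kp_k)$. We take any parameters with
$$\alpha/2\ge\beta_k\to0,\qquad\ell_k\ge p_k/\delta_k^2,\qquad\beta_kd_k\ge3\ell_k\delta_k^{-p_k}.\tag{6}$$
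These do not depend on the model. They are crude sufficient conditions, and Theorem 3.1 does not need them.

**Theorem 4.1.** *Suppose Assumption 4.1 holds. Let $t$ equal $t_0$, or be any real number that is not an atom of $\int F(x,\cdot)\,\xi(dx)$. Then, for every $\epsilon>0$,*
$$\lim_{k\to\infty}\limsup_{m\to\infty}\mathbb P\{B(t)>m(U(t)+\epsilon)\}=0.$$
*If there is only one type, the same holds for $B^{\rm fast}$, computed with the same parameters but without pilot rows.*

The main obstacle in the proof is that $S$ is chosen after all resamples have been seen. It can therefore be tailored to make particular resamples look like the observed row. We show that a single set can do this for only a bounded number of resamples, regardless of $m$ and $d$.

### 4.3 Optimality

Any FDP statement restricts which sets can equal $\mathcal N$. We therefore define a *method* as a possibly randomized rule that maps the matrix to a collection $\mathcal S'$ of candidate sets. Its implied bound is $B'(t)=\max_{S\in\mathcal S'}|S\cap\mathcal R(t)|$, taken to be 0 if $\mathcal S'$ is empty.

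The method is *valid* if, for every $m$, $\mathbb P(\mathcal N\in\mathcal S')\ge1-\alpha$ whenever Assumption 2.1 holds. It may use any number of rows, and it may depend on $\xi$, $\nu$, $K$ and $F$.

Given $s$, consider the following experiment. Generate the types and the resampled rows as in $\mathbf M(F)$. Let each hypothesis be true with probability $s(x_j)$, independently. Draw $w_1\sim\nu$ independently, and draw the observed statistics of the true hypotheses independently from $K(x_j,w_1,\cdot)$.

A method *matches the oracle* if, for every $s$ and $\epsilon>0$, there is some rule for filling in the observed statistics of the false hypotheses such that
$$\liminf_{m\to\infty}\mathbb P\{B'(t_0)\le m(Q(s)+\epsilon)\}\ge1-\epsilon.\tag{7}$$
In words, the method is as good as the oracle quantile at one threshold, provided that we make the signals as convenient as we like.

Finally, let $\pi(x,w)$ be the largest number with $\pi(x,w)K(x,w,\cdot)\le F(x,\cdot)$. Call $w$ *regular* if $\pi(x,\cdot)$ is lower semicontinuous at $w$ for almost all $x$.

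**Theorem 4.2.** *Suppose that $v_s(w,t_0)$, with $w\sim\nu$, has a continuous distribution whenever $\int s\,d\xi>0$. Let $B'$ be the bound of a valid method that matches the oracle, and let $\epsilon>0$. The following hold for the matrix $\mathbf M(F)$ as $m\to\infty$.*

*(a) If $(s,w)$ is feasible with strict inequality in (5), and $w$ is regular, then for every $t$,*
$$\mathbb P\{B'(t)\ge m(v_s(w,t)-\epsilon)\}\to1.$$

*(b) If every $w$ is regular, then for every $t$ and all but countably many $\alpha$,*
$$\mathbb P\{B'(t)\ge m(U(t)-\epsilon)\}\to1.$$

*(c) There are resolutions $k_m\to\infty$, not depending on the model, for which the method of Section 3.1 is valid, matches the oracle, and satisfies*
$$\mathbb P\{B(t)\le m(U(t)+\epsilon)\}\to1$$
*for every $t$ as in Theorem 4.1.*

In Example 4.1, the continuity and regularity conditions hold if $t_0>0$ and the support of $G$ is unbounded in both directions (Section A.5).

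The intuition is as follows. A method that matches the oracle has already spent its whole error probability on the largest values of $v_s(w_1,t_0)$. It cannot afford to exclude any further explanation of the data that has positive probability. By (4), feasible pairs provide such explanations.

## 5 Power under equicorrelation

Take Example 4.1 with $r=1$, $\sigma=1$ and $\lambda=a>0$, so that all correlations equal $a^2/(1+a^2)$. Let $\mu_j=\mu>0$ with probability $\pi_1\in(0,1)$, and $\mu_j=0$ otherwise. There is a single type, so the fast version suffices.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. We condition on a value $W<z_\alpha$ of the factor; such values have total probability $1-\alpha$. Write
$$t=aW+u,\qquad\theta^*=a(z_\alpha-W)>0.$$
In the limit of Theorem 4.1, uniformly in $u$ and in probability,
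$$\frac{R(t)}m\to(1-\pi_1)\bar\Phi(u)+\pi_1\bar\Phi(u-\mu),\qquad\frac{V(t)}m\to(1-\pi_1)\bar\Phi(u).$$
The oracle quantile divided by $m$ tends to $(1-\pi_1)\bar\Phi(u-\theta^*)$.

Call $t$ a *quantile threshold* if the oracle quantile at $t$ is at most $\gamma R(t)+1$. By construction, the following methods select such a threshold:

- the single-step methods of Hemerik (2025) and Hemerik et al. (2019);
- Romano-Wolf with single-step critical values;
- the oracle versions of these methods.

So does the sequential method of Hemerik (2025) whenever its conclusion is correct, since the induction in its proof then keeps it above its oracle version. The *power* of a threshold is the fraction of false hypotheses that it rejects.

**Theorem 5.1.** *(a) For $0\le\theta\le\mu$ and $\kappa=\theta/\mu$, let*
$$\pi(\theta)=\Big(\frac{1-\pi_1}{1-\kappa}\Big)^{1-\kappa}\Big(\frac{\pi_1}{\kappa}\Big)^{\kappa}e^{-\kappa(1-\kappa)\mu^2/2},$$
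*defined by continuity at the endpoints. Then, regardless of $t_0$,*
$$U(t)=\max_{0\le\theta\le\min(\theta^*,\mu)}\pi(\theta)\bar\Phi(u-\theta).\tag{8}$$
*The lower bound of Theorem 4.2(b) holds in this model without exceptional values of $\alpha$.*

*(b) Fix $\gamma\in(0,1)$, $b\in\mathbb R$ and $\epsilon>0$. Let $\tau=\sqrt{2\log(1/\pi_1)}$ and $\mu=\tau+b$. For every sufficiently small $\pi_1$, the following hold with probability tending to 1 in the limit of Theorem 4.1.*

- *The new FDX threshold has power at least $\Phi(b)-\epsilon$. Moreover, $B(t)\le\gamma R(t)$ throughout any fixed bounded subinterval of $[aW+\tau,\infty)$. The same holds for the fast version.*
- *Every threshold with $FDP(t)\le\gamma$ has power at most $\Phi(b)+\epsilon$.*
- *Every quantile threshold has power at most $\Phi(b-\theta^*)+\epsilon$.*

For rare signals, the method thus loses almost nothing to an analyst who knows $\mathcal N$ and chooses the threshold in hindsight. With $b=\theta^*/2$, its power is about $\Phi(\theta^*/2)$, while that of quantile thresholds is at most about $\Phi(-\theta^*/2)$. These values tend to 1 and 0 as the correlation tends to 1, or as $\alpha\to0$.

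The gain is also large for fixed $\pi_1$, as Table 1 shows. For $\mu=4.5$ we have $\pi(\theta^*)\approx0.034$, so near the FDX threshold the bound is about 29 times smaller than the oracle quantile.

**Table 1.** Limiting FDX power for correlation $0.5$, $W=0$, $\pi_1=0.01$, $\alpha=0.05$ and $\gamma=0.1$. The entries are evaluations of the limit formulas, not simulation results.

| $\mu$ | Oracle quantile | New method | Hindsight |
|---|---|---|---|
| 3.5 | 0.01 | 0.23 | 0.62 |
| 4.0 | 0.08 | 0.55 | 0.81 |
| 4.5 | 0.28 | 0.81 | 0.92 |

## 6 Discussion

A matrix of resampled statistics shows which shapes the null histogram can take, as well as how large its tail can be. Using this information costs an arbitrarily small part of $\alpha$ and requires no extra assumption. Under the conditions of Theorem 4.2, nothing further can be gained at order $m$.

The results have several limitations.

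- The requirements (6) are far too large for practice, and the full method is computationally heavy. We have not studied power at realistic values of $m$ and $d$.
- The limit theory says nothing about the top $o(m)$ hypotheses. Hence it does not establish the power of the multi-resolution threshold $q$.
- With several factors, the best bound may depend on $t_0$. We do not claim a uniform improvement of existing methods at other thresholds.
- The error budget is fully used. In Section 5, when $W>z_\alpha$, the method may reject nearly everything.
- Theorem 4.2 does not constrain methods that assume more, such as sparsity or normality, or methods that do not match the oracle.

The most useful next step would be a smaller slack $\Delta$ in Proposition 3.2, together with a comparably fast version for several types.

## A Proofs of results

### A.1 Proof of Theorem 3.1

For any numbers $a_1,\dots,a_d$ and any $y\ge0$, at most $y$ indices $h$ satisfy $|\{g:a_g\ge a_h\}|\le y$. If the numbers are exchangeable, index 1 is therefore among these with probability at most $y/d$.

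The vectors $(V_g^{\mathcal N}(t_0))_{g\le d}$ and $(I_g^{\mathcal N})_{g\le d}$ depend only on the columns in $\mathcal N$. Permuting the first $d$ rows leaves the cells unchanged and permutes these vectors accordingly. Both vectors are thus exchangeable.

Hence $\mathcal N$ violates (1) with probability at most $\alpha-\beta$, and (2) with probability at most $\beta$. If $\mathcal N$ is plausible, all bounds hold. ∎

### A.2 Proof of Proposition 3.2

Let $S$ be plausible and $s=|S|/m$. The entries of $E\mathbf 1_S$ are $V_g^S(u)-sR_g(u)$. Since $E\mathbf 1=0$,
$$\|E\mathbf 1_S\|^2=\|E(\mathbf 1_S-s\mathbf 1)\|^2\le\|E\|^2m/4=\ell\eta^2.$$
Call a row $g$ *good* if $g\ge2$ and $|V_g^S(u)-sR_g(u)|\le\eta$ for all $u\in\mathbb T$. Fewer than $\ell$ of the rows $2,\dots,d$ fail to be good.

Let $g$ be good. At least $\ell$ of its $2\ell$ nearest rows under $D^{\{1,\dots,m\}}$ are good, so $I_g^S\le D_g+2\eta$. By (2), more than $\beta d-\ell$ good rows have $I_g^S\ge I_1^S$. One of them has $D_g\le D$, so $I_1^S\le D+2\eta$.

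One of the $\ell$ rows nearest to row 1 under $D^S$ is good. For this row $g$,
$$|V_1^S(u)-sR_g(u)|\le\Delta\quad\text{for all }u\in\mathbb T.$$
Taking differences, and using $|S|=sm$ for intervals unbounded below, gives the first part of (3).

By (1), more than $(\alpha-\beta)d-\ell$ good rows $h$ have $V_h^S(t_0)\ge V_1^S(t_0)$. One of them has $R_h(t_0)\le\hat Q$, so $V_1^S(t_0)\le s\hat Q+\eta$. This gives the second part of (3). Thus $s\le\hat\pi_g$, and $V_1^S(t)\le\Delta+\hat\pi_gR_g(t)$. ∎

### A.3 Proof of Theorem 4.1

*Overview of the proof.* Step 1 shows that, on a plausible set, row 1 has $\ell$ close neighbours. Step 2 shows that the set cannot be tailored to all of them, which yields an almost feasible pair. Step 3 lets the resolution increase. Step 4 treats the fast version.

It suffices to consider $t\in\bigcup_k\mathbb T_k$. Indeed, for a grid point $t'<t$ we have $B(t)\le B(t')$, and by (4),
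$$U(t')\le U(t)+\int F(x,(t',t])\,\xi(dx).$$
The last term vanishes as $t'\uparrow t$ if $t$ is not an atom. The fast bound is also nonincreasing in $t$. We drop the subscript $k$ from the parameters.

*Step 1.* Fix $S$. Each row $g$ gives a point $(V_g^{S\cap c}(u)/m)_{c,u}$ of $[0,1]^p$. Partition this space into $\delta^{-p}$ cubes of side $\delta$. A row whose cube contains at least $\ell+1$ rows has $I_g^S\le\delta m$. By (6), there are at most $\ell\delta^{-p}\le\beta d$ other rows. Hence (2) implies
$$I_1^S\le\delta m.\tag{9}$$

*Step 2.* Let $w_2,w_3,\dots$ and $w_1',w_2',\dots$ be independent draws from $\nu$, the latter serving for the pilot rows. Given these, define a random column as follows. Draw $x\sim\xi$ and then, independently given $x$,
$$z_1\sim F(x,\cdot),\qquad z_g\sim K(x,w_g,\cdot)\ \ (g\ge2),\qquad y_i\sim K(x,w_i',\cdot)\ \ (i\ge1).$$
Write $y=(y_1,y_2,\dots)$. Let $\mathbb E$ denote expectation over this column, with the latent values fixed.

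Fix $k$ with $t\in\mathbb T_k$. Let $P$ be the law of the pattern of $(z_1,\dots,z_d,y_1,\dots,y_k)$, and let $P_m$ be the empirical distribution of the patterns in the data. Assumption 4.1 states that $P_m\to P$ in distribution. Both $B(t)$ and $B^{\rm fast}(t)$ depend only on $m$ and $P_m$. By Skorokhod's representation theorem, we may therefore assume almost sure convergence. Suppose from now on that $\|P_m-P\|_1\le\delta$.

Let $S$ be plausible. For each pattern, let $f$ be the fraction of the columns with that pattern that belong to $S$, with $f=0$ for absent patterns. For any set $\Gamma$ of patterns,
$$\big|m^{-1}|\{j\in S:\text{pattern of }j\text{ is in }\Gamma\}|-\mathbb E[f\mathbf 1_\Gamma]\big|\le\delta.\tag{10}$$
Put $\bar f=\mathbb E[f\mid x,y]$ and $s=\mathbb E[f\mid x]$.

For a cell $c$, a point $u\in\mathbb T$ and $g\ge2$, define
$$e_{g,c,u}=\mathbf 1_c(y)\big(\mathbf 1\{z_g>u\}-K(x,w_g,(u,\infty])\big).$$
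For fixed $(c,u)$, these functions are orthogonal across $g$ and have norm at most 1. Bessel's inequality gives $\sum_g\mathbb E[fe_{g,c,u}]^2\le1$. Summing over the $p$ pairs $(c,u)$, we see that fewer than $p/\delta^2\le\ell$ rows have $|\mathbb E[fe_{g,c,u}]|>\delta$ for some $(c,u)$. Call the remaining rows $g\ge2$ *good*. By (10), a good row satisfies
$$\big|V_g^{S\cap c}(u)/m-\mathbb E[\bar f\,\mathbf 1_cK(x,w_g,(u,\infty])]\big|\le2\delta\quad\text{for all }c,u.\tag{11}$$

By (9), some good row is within distance $\delta m$ of row 1. Let $w$ be its latent value. Then
$$\big|V_1^{S\cap c}(u)/m-\mathbb E[\bar f\,\mathbf 1_cK(x,w,(u,\infty])]\big|\le3\delta\quad\text{for all }c,u.\tag{12}$$
There are at most $p$ cells and $p\delta=1/k$. Summing (12) over the cells gives
$$V_1^S(t)/m\le v_s(w,t)+3/k.\tag{13}$$

Let $A$ be a grid interval. By (10) and (12), the number of observed statistics of $S\cap c$ in $A$, divided by $m$, is within $6\delta$ of $\mathbb E[\bar f\,\mathbf 1_cK(x,w,A)]$. It is also at most $\mathbb E[\mathbf 1_cF(x,A)]+\delta$. Hence, for every union $C$ of cells,
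$$\mathbb E[\bar f\,\mathbf 1_CK(x,w,A)]\le\mathbb E[\mathbf 1_CF(x,A)]+7/k.\tag{14}$$
Finally, apply (11) to the good rows counted in (1), and use (12) at $t_0$. This yields
$$|\{2\le h\le d:v_s(w_h,t_0)\ge v_s(w,t_0)-5/k\}|>(\alpha-\beta)d-2\ell.\tag{15}$$

Let $b_k$ be the maximum of $v_s(w,t)$ over all $[0,1]$-valued functions $f$ of the pattern and all $w\in\{w_2,\dots,w_d\}$ that satisfy (14) and (15). It depends only on the latent values. By (13),
$$B(t)/m\le b_k+3/k\quad\text{whenever }\|P_m-P\|_1\le\delta.\tag{16}$$

*Step 3.* We show that $\limsup_kb_k\le U(t)$ almost surely. Together with (16), this proves the theorem for $B$.

Two facts hold for almost all latent sequences. First, the empirical law of $w_2,\dots,w_d$ converges weakly to $\nu$. Second, $x$ is almost surely a measurable function of $y$.

The second fact follows by the argument of Doob's consistency theorem. Given $x$, the pairs $(w_i',y_i)$ are independent with common law $\nu(dw)K(x,w,du)$, and this law is recovered as their limiting empirical measure. The map from $x$ to this law is measurable and injective between standard Borel spaces, so it has a measurable inverse. Thus $x$ is a function of all the pairs, and Fubini's theorem gives the claim.

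Fix such latent sequences, and let $(\bar f_k,s_k,w^k)$ attain $b_k$. Pass to a subsequence along which $b_k$ tends to its limit superior, $w^k\to w$, and $\bar f_k\to\bar f$ weakly in $L^2$. Then $0\le\bar f\le1$, and $s_k\to s:=\mathbb E[\bar f\mid x]$ weakly.

Fix $C$ and $A$ from any one resolution. They remain available at all higher resolutions, and $K(\cdot,w^k,A)\to K(\cdot,w,A)$ in $L^1(\xi)$. So (14) gives
$$\mathbb E[\bar f\,\mathbf 1_CK(x,w,A)]\le\mathbb E[\mathbf 1_CF(x,A)].$$
The sets $C$ form an algebra that generates $\sigma(y)$. By the monotone class theorem, the inequality holds for all $C\in\sigma(y)$, and hence for all events determined by $x$. Thus, for almost all $x$, we have $s(x)K(x,w,A)\le F(x,A)$ for all of the countably many grid intervals. Their finite disjoint unions form an algebra generating the Borel sets, so (4) follows.

The functions $v_{s_k}(\cdot,t_0)$ are equicontinuous on the compact space $\mathcal W$ and converge pointwise. They therefore converge uniformly to $v_s(\cdot,t_0)$. For $\epsilon'>0$ and large $k$, all latent values counted in (15) lie in the closed set
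$$\{w':v_s(w',t_0)\ge v_s(w,t_0)-\epsilon'\}.$$
Since $\beta\to0$ and $\ell/d\to0$, the portmanteau theorem shows that this set has $\nu$-measure at least $\alpha$. Letting $\epsilon'\downarrow0$ gives (5).

So $(s,w)$ is feasible, and $b_k=v_{s_k}(w^k,t)\to v_s(w,t)\le U(t)$ along the subsequence.

*Step 4.* Suppose there is one type. The $z_g$ are then independent, so $EE^\top/m$ converges to a block diagonal matrix whose blocks have trace at most $p/4$. By (6), $\eta\le\delta m$ for large $m$.

As in Step 1, at most $2\ell\delta^{-p}\le\beta d-\ell$ rows have $D_g>\delta m$. Hence $D\le\delta m$ and $\Delta\le4\delta m$.

Let $g$ attain the maximum in $B^{\rm fast}(t)$, and take $f\equiv\hat\pi_g$ and $w=w_g$. By (3) and $\|P_m-P\|_1\le\delta$, conditions (14) and (15) hold with tolerance $10\delta\le5/k$. For (15) we count the rows $h\ge2$ with $R_h(t_0)\ge\hat Q$. Therefore $B^{\rm fast}(t)/m\le b_k+5\delta$ for large $m$, and Step 3 applies. ∎

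### A.4 Proof of Theorem 4.2

*Part (a), Step 1: enlarging $w$ to a set of positive probability.* Put $v_0=v_s(w,t)-\epsilon$. Let $\mathcal U_i$ be the open ball of radius $1/i$ around $w$, and define
$$s_i(x)=s(x)\wedge\operatorname*{ess\,inf}_{w'\in\mathcal U_i}\pi(x,w'),$$
where the essential infimum is with respect to $\nu$. By (4) and regularity, $s_i\to s$ almost everywhere, and hence in $L^1(\xi)$. By Fubini's theorem, $(s_i,w')$ satisfies (4) for almost all $w'\in\mathcal U_i$.

Both $Q(s)$ and $v_s(w',u)$ are 1-Lipschitz in $s\in L^1(\xi)$, and $v_s$ is continuous in $w'$. Since (5) is strict and $\nu$ has full support, a large $i$ gives a function $s'=s_i$ and a set $\mathcal U$ with the following properties. We have $\int s'd\xi>0$ and $\nu(\mathcal U)>0$, and
$$(s',w')\text{ is feasible and }v_{s'}(w',t)>v_0\quad\text{for all }w'\in\mathcal U.$$

*Part (a), Step 2: a combined experiment.* Fix $\epsilon'>0$ and run the experiment of Section 4.3 with $s'$. If $w_1\notin\mathcal U$, fill in the false hypotheses by the rule that gives (7) for $(s',\epsilon')$. If $w_1\in\mathcal U$, draw their observed statistics independently from
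$$\frac{F(x_j,\cdot)-s'(x_j)K(x_j,w_1,\cdot)}{1-s'(x_j)}.$$
By (4), this is a probability measure when $s'(x_j)<1$. When $s'(x_j)=1$, the hypothesis is true and (4) gives $K(x_j,w_1,\cdot)=F(x_j,\cdot)$. Consequently, given any $w_1\in\mathcal U$, the matrix has exactly the law of $\mathbf M(F)$.

Given $\mathcal N$ and the types, the rows restricted to $\mathcal N$ are independent and identically distributed. So Assumption 2.1 holds conditional on $\mathcal N$, and the method errs with probability at most $\alpha$.

The method errs whenever $V(u)>B'(u)$ for some $u$. By the law of large numbers, $V(u)/m\to v_{s'}(w_1,u)$ in probability. Consider errors at $t_0$ on the event $\{v_{s'}(w_1,t_0)>Q(s')+\epsilon'\}$, and errors at $t$ on the event $\{w_1\in\mathcal U\}$. These events are disjoint by (5). Using (7) for the first, we obtain
$$\alpha\ \ge\ \nu\{v_{s'}(\cdot,t_0)>Q(s')+\epsilon'\}-\epsilon'+\nu(\mathcal U)\limsup_m\mathbb P_{\mathbf M(F)}\{B'(t)\le mv_0\}.$$
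As $\epsilon'\downarrow0$, the first term tends to $\alpha$, because $v_{s'}(\cdot,t_0)$ has a continuous distribution. Hence the limit superior is 0.

*Part (b).* Write $Q_\alpha$ and $U_\alpha$ to show the dependence on the level. For $\alpha'>\alpha$ and $\int s\,d\xi>0$, continuity of the distribution gives $Q_{\alpha'}(s)<Q_\alpha(s)$. Part (a) thus applies to every pair with $\int s\,d\xi>0$ that is feasible at level $\alpha'$, and the other pairs have $v_s=0$.

This proves the claim with $\lim_{\alpha'\downarrow\alpha}U_{\alpha'}(t)$ in place of $U_\alpha(t)$. Since $U_\alpha(t)$ is monotone in $\alpha$, the two agree for all but countably many $\alpha$.

*Part (c).* Validity is Theorem 3.1. Let $L_k$ be the number of patterns at resolution $k$. In $\mathbf M(F)$, the columns are independent and identically distributed given the latent values. The expectation of $\|P_m-P\|_1$ is therefore at most $\sqrt{L_k/m}$, for every model.

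Let $k_m\to\infty$ so slowly that $L_{k_m}/(m\delta_{k_m}^2)\to0$. Then (16) and Step 3 above give the stated upper bound.

To verify (7), give all false hypotheses the observed value 0. Conditional on $w_1$, the matrix is then $\mathbf M(F_1)$, where $F_1(x,\cdot)$ consists of $s(x)K(x,w_1,\cdot)$ and an atom of mass $1-s(x)$ at 0. Let $(\tilde s,w)$ be feasible for $F_1$. Evaluating (4) on the complement of $\{0\}$ gives $\tilde s\le s$. Hence
$$v_{\tilde s}(w,t_0)\le Q(\tilde s)\le Q(s).$$
So $U(t_0)\le Q(s)$ for every $w_1$. The upper bound just proved and dominated convergence give (7). ∎

### A.5 Verification of Example 4.1

Compactify $\mathbb R^r$ by adding a point at infinity in every direction $e$. At that point, let $K(x,w,\cdot)$ be the point mass at $\infty$ if $\lambda^\top e>0$, and at $-\infty$ otherwise. Since $\lambda^\top e\ne0$ almost surely, dominated convergence gives the required $L^1$-continuity. Different $(\lambda,\sigma)$ clearly give different laws.

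Fix the number of rows and condition on the sign vectors. The resampled factors and noise terms are Gaussian, and their correlations across rows are averages of $n$ independent signs. These correlations tend to 0, as do the multipliers of $\mu_j$ in the resampled rows. Given the signs and factors, the columns are independent and identically distributed. The law of large numbers now gives Assumption 4.1, also conditional on $W$.

Let $t_0>0$ and $\int s\,d\xi>0$. Because $|\lambda|/\sigma$ is bounded, $v_s(\cdot,t_0)$ is real analytic on $\mathbb R^r$. We have $v_s(0,t_0)<\frac12\int s\,d\xi$, whereas $v_s(ie,t_0)+v_s(-ie,t_0)\to\int s\,d\xi$ as $i\to\infty$. So the function is not constant, and its level sets are null sets.

For finite $w$, put $\theta=\lambda^\top(w-W)$. Minimizing the ratio of the densities of $F$ and $K$ gives
$$\log\pi(x,w)=\frac{\theta^2}{2\sigma^2}-\sup_v\Big\{\frac{\theta v}{\sigma^2}-\log\int e^{(\mu v-\mu^2/2)/\sigma^2}G(d\mu)\Big\}.$$
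The supremum is convex in $\theta$, and it is finite if $G$ has mass on both sides of $\theta$. If the support of $G$ is unbounded in both directions, it is thus finite everywhere and hence continuous. At the points at infinity, $\pi(x,w)=0$. So every $w$ is regular. ∎

### A.6 Proof of Theorem 5.1

*Part (a).* Put $\theta=a(w-W)$. For $s>0$, condition (5) is equivalent to $\theta\le\theta^*$. Condition (4) states that $s$ is at most
$$\inf_v\frac{(1-\pi_1)\phi(v)+\pi_1\phi(v-\mu)}{\phi(v-\theta)}=e^{\theta^2/2}\inf_v\big\{(1-\pi_1)e^{-\theta v}+\pi_1e^{(\mu-\theta)v-\mu^2/2}\big\}.\tag{17}$$
If $\theta\notin[0,\mu]$, both exponents have slopes of the same sign, so the infimum is 0. At $\theta=0$ and $\theta=\mu$, expression (17) equals $1-\pi_1$ and $\pi_1$ respectively.

For $0<\theta<\mu$, apply the inequality $A_1+A_2\ge(A_1/(1-\kappa))^{1-\kappa}(A_2/\kappa)^\kappa$ to the two terms. The variable $v$ cancels on the right. Equality holds for some $v$, because $A_2/A_1$ takes all positive values. So (17) equals $\pi(\theta)$, which proves (8).

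For $0<\theta<\min(\theta^*,\mu)$, the pair with $s=\pi(\theta)$ is feasible with strict inequality in (5), and its latent value is regular. The supremum over these pairs equals (8), since $\pi$ is continuous on $[0,\mu]$. For $s>0$, the function $v_s(\cdot,t_0)$ is strictly increasing and so has a continuous distribution. The lower bound follows from Theorem 4.2(a).

*Part (b).* Let $\bar F(u)=(1-\pi_1)\bar\Phi(u)+\pi_1\bar\Phi(u-\mu)$ be the limit of $R(t)/m$. Take $\pi_1$ so small that $\min(\tau,\mu)>\theta^*$.

Since $\phi(\tau)=\pi_1/\sqrt{2\pi}$, the numerator in (17) at $v=\tau$ is at most $\pi_1$. So $\pi(\theta)\le\pi_1/\phi(\tau-\theta)$. By (8) and Mills' inequality,
$$U(aW+\tau)\le\frac{\pi_1}{\tau-\theta^*}.$$
For $\theta<\mu$, the ratio $\bar\Phi(u-\theta)/\bar\Phi(u-\mu)$ decreases in $u$. Hence, for all $u\ge\tau$,
$$\frac{U(aW+u)}{\bar F(u)}\le\frac{U(aW+\tau)}{\pi_1\Phi(b)}\le\frac1{(\tau-\theta^*)\Phi(b)}.$$
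This is smaller than $\gamma/2$ when $\pi_1$ is small.

Now apply Theorem 4.1 on a sufficiently fine finite grid, and use that $B$, $B^{\rm fast}$ and $R$ are monotone and $\bar F$ is positive and continuous. This gives $B(t)\le\gamma R(t)$ on any fixed bounded subinterval of $[aW+\tau,\infty)$, and likewise for $B^{\rm fast}$. The power at $aW+\tau$ tends to $\Phi(b)$, which proves the first claim.

Next let $\theta\in\{0,\theta^*\}$. For all $u\le\tau+\theta-\epsilon$,
$$(1-\pi_1)\bar\Phi(u-\theta)-\gamma\bar F(u)\ \ge\ (1-\gamma)(1-\pi_1)\bar\Phi(\tau-\epsilon)-\gamma\pi_1.$$
The right side does not depend on $u$. It is positive for small $\pi_1$, since $\bar\Phi(\tau-\epsilon)/\pi_1\to\infty$.

For $\theta=0$, this shows that every threshold with $FDP(t)\le\gamma$ has $u>\tau-\epsilon$, with probability tending to 1. For $\theta=\theta^*$, it shows likewise that every quantile threshold has $u>\tau+\theta^*-\epsilon$. In both cases the limiting power is at most $\Phi(b-\theta+\epsilon)<\Phi(b-\theta)+\epsilon$. ∎
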